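# A Chain-Rule Proof of the Outer Bounds on the Secrecy Capacity Region of the 2-user Z Interference Channel With Unidirectional Transmitter Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the outer bounds of Mohapatra, Murthy and Lee for the 2-user symmetric Z interference channel (Z-IC) with weak secrecy and a rate-limited link from the interfering transmitter to the other transmitter. Their four sum-rate bounds, for the linear deterministic and Gaussian models, are obtained by expanding one mutual information in two ways. The expansion is the same for both models and for every strength of interference. Their bounds on the individual rates are also proved. In the Gaussian case, the resulting sum-rate bound coincides with their weak/moderate interference bound when the cross link is no stronger than the direct link. It is strictly smaller than their bound for general interference whenever the cross link is present.

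## I. Introduction

In the Z-IC, the signal that disturbs one receiver may also reveal a confidential message to it. A link between the transmitters helps with both problems. It also makes the channel inputs dependent, which is the main obstacle in deriving outer bounds. This paper shows that the dependence can be confined to a single term, which is at most the rate of the link.

### A. Prior works

The Z-IC with secrecy and without cooperation was studied in [4], where the weak interference sum-rate bound for that case appears. Cooperation without secrecy was studied in [5]. For a wiretap channel with an independent helper, [7, Lemma 4] bounds the secrecy rate by a wiretap term plus a term due to the helper.

The results reproved here are those of Mohapatra, Murthy and Lee [1]: Theorems 1–3 for the deterministic model and Theorems 5 and 6 for the Gaussian model. (Their Theorem 4 is quoted from [5].) Achievable schemes are given in [2], and the journal paper [3] treats both inner and outer bounds.

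In [1], each of the four sum-rate bounds for the secrecy capacity region has a separate derivation. The deterministic ones rest on partitions of the signals that depend on the regime. The first Gaussian one cancels a series of differential entropies conditioned on the cooperative signal, and then invokes the wiretap converse. The second uses other side information and an additional noisy copy of one input. The first Gaussian derivation is also followed in [6], for a Z-IC with a shared key, no cooperation and weak interference.

### B. Contributions

1. A three-step argument (Lemma 1) replaces the four sum-rate derivations. Each message is kept together with its codeword, and the chain rule is applied to the two resulting pairs. No conditioning on the cooperative signal and no cancellation of entropies is needed.
2. Theorems 1–3, 5 and 6 of [1] are recovered at full strength. The remaining work is a count of levels in the deterministic model, and three uses of one standard estimate in the Gaussian model.
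3. The sum-rate bound of [1, Theorem 6] is strictly improved whenever the cross link is present.

Several ingredients are not new. The separation of the sum rate into a direct-link term and a wiretap term is present, for weak interference, in [1, Appendix D]. The individual rates are bounded by the usual arguments, as in [1]. The Markov relation for cooperating encoders goes back to [9]. The estimate of the Gaussian wiretap term is the converse of [8], and is reproved here. The only results used without proof are textbook facts [10]: Fano's inequality, the basic rules for entropy and mutual information, and the maximum entropy property of the Gaussian distribution.

*Notation:* Boldface letters denote whole blocks of $N$ channel uses, logarithms are to base 2, and $(x)^+\triangleq\max\{x,0\}$.

*Organization:* Section II describes the model, and Sec. III states the common lemma. Secs. IV and V treat the deterministic and Gaussian models. Sec. VI contains a discussion, and Sec. VII concludes. The proofs are in the Appendix.

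## II. System Model

The Gaussian Z-IC is
$$
\mathbf y_1=h_d\mathbf x_1+h_c\mathbf x_2+\mathbf z_1,\qquad \mathbf y_2=h_d\mathbf x_2+\mathbf z_2, \tag{1}
$$
where $E\|\mathbf x_i\|^2\le NP$ and each $\mathbf z_i$ is a standard Gaussian vector independent of the messages and inputs. Let $\mathrm{SNR}\triangleq h_d^2P>0$ and $\mathrm{INR}\triangleq h_c^2P$. By changing the signs of inputs and outputs, one may take $h_d>0$ and $h_c\ge0$. Each requirement below involves only one receiver, so $\mathbf z_1$ and $\mathbf z_2$ may be taken to be independent.

In the deterministic Z-IC, each input has $q\triangleq\max\{m,n\}$ binary levels per channel use, and
$$
\mathbf y_1=D^{q-m}\mathbf x_1\oplus D^{q-n}\mathbf x_2,\qquad \mathbf y_2=D^{q-m}\mathbf x_2. \tag{2}
$$
Here, $D$ shifts the levels down by one in every channel use.

In both models, the messages $W_1,W_2$ are independent and uniform, with $H(W_i)\ge NR_i$. From $W_2$ and private randomness, transmitter 2 produces $\mathbf x_2$ and a cooperative signal $\mathbf v_{21}$ with $H(\mathbf v_{21})\le NC$. From $W_1$, $\mathbf v_{21}$ and its own private randomness, transmitter 1 produces $\mathbf x_1$. The causality constraint imposed in [1] is not needed.

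Define
$$
U_1\triangleq(W_1,\mathbf x_1),\qquad U_2\triangleq(W_2,\mathbf x_2).
$$
Then $W_1$ is independent of $U_2$, and $U_1\to\mathbf v_{21}\to U_2$ is a Markov chain. Hence,
$$
I(U_1;U_2)\le H(\mathbf v_{21})\le NC. \tag{3}
$$

A sequence of codes is *reliable* if the probability of error in decoding $W_i$ from $\mathbf y_i$ tends to zero for $i=1,2$. Fano's inequality then gives
$$
H(W_i|\mathbf y_i)=o(N),\qquad i=1,2. \tag{4}
$$
The *weak secrecy constraint* is that the leakage $L\triangleq I(W_2;\mathbf y_1)$ is $o(N)$. The secrecy capacity region is the closure of the set of rate pairs of reliable sequences that meet this constraint.

Finally, let $\mathbf s$ be the output at receiver 1 with the contribution of transmitter 1 removed. Thus, $\mathbf s=h_c\mathbf x_2+\mathbf z_1$ in (1), and $\mathbf s=D^{q-n}\mathbf x_2$ in (2). In both cases, $\mathbf s$ is a function of $(U_1,\mathbf y_1)$.

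## III. Outer Bounds Common to Both Models

Reliability requires $\mathbf y_1$ to carry $NR_1$ bits about $U_1$. Secrecy requires $NR_2$ bits of $W_2$ to remain unknown given $\mathbf y_1$. Of these, at most $H(W_2|\mathbf s)$ bits would remain unknown if $U_1$ were revealed, so the others are counted in $I(U_1;U_2|\mathbf y_1)$. The two demands on $U_1$ therefore add up to at most $I(U_1;\mathbf y_1,U_2)$. Expanding this quantity in the opposite order gives the sum-rate bound below.

**Lemma 1.** *In either model, every reliable sequence of codes satisfies*
$$
NR_1\le I(U_1;\mathbf y_1|U_2)+o(N), \tag{5}
$$
$$
NR_2\le I(W_2;\mathbf y_2|\mathbf y_1)+L+o(N), \tag{6}
$$
$$
N(R_1+R_2)\le NC+I(U_1;\mathbf y_1|U_2)+H(W_2|\mathbf s)+L+o(N). \tag{7}
$$

*Proof:* See Appendix A.

*Remark:* Under the secrecy constraint, $L$ is absorbed in $o(N)$. Only three terms are then left to be estimated: $I(U_1;\mathbf y_1|U_2)$, $I(W_2;\mathbf y_2|\mathbf y_1)$ and $H(W_2|\mathbf s)$.

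## IV. Outer Bounds for the Linear Deterministic Z-IC Model

**Theorem 1.** *For all $m$, $n$ and $C$, every pair in the secrecy capacity region of the deterministic Z-IC satisfies*
$$
R_1\le m,\qquad R_2\le\min\{m,(2m-n)^+\},\qquad R_1+R_2\le m+(m-n)^++C.
$$

*Proof:* See Appendix B.

*Remark:* Along with $R_1\le m$, the theorem gives the following.

| Regime | Bounds | Result in [1] |
|---|---|---|
| $n\le m$ | $R_2\le m,\ \ R_1+R_2\le 2m-n+C$ | Theorem 1 |
| $m<n<2m$ | $R_2\le 2m-n,\ \ R_1+R_2\le m+C$ | Theorem 2 |
| $n\ge 2m$ | $R_2\le 0$ | Theorem 3 |

## V. Outer Bounds for the Gaussian Z-IC Model

### A. A bound for all interference regimes

For $-1\le\rho\le1$, let
$$
a_\rho\triangleq1+\mathrm{SNR}+\mathrm{INR}+2\rho\sqrt{\mathrm{SNR}\cdot\mathrm{INR}},\qquad
b_\rho\triangleq\rho\,\mathrm{SNR}+\sqrt{\mathrm{SNR}\cdot\mathrm{INR}}.
$$
Note that $a_\rho\ge1$.

**Theorem 2.** *For all $\mathrm{SNR}$, $\mathrm{INR}$ and $C$, every pair in the secrecy capacity region of the Gaussian Z-IC satisfies*
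$$
R_1\le0.5\log(1+\mathrm{SNR}), \tag{8}
$$
$$
R_2\le\max_{-1\le\rho\le1}0.5\log\left(1+\mathrm{SNR}-\frac{b_\rho^2}{a_\rho}\right), \tag{9}
$$
$$
R_1+R_2\le0.5\log(1+\mathrm{SNR})+0.5\log\frac{1+\max\{\mathrm{SNR},\mathrm{INR}\}}{1+\mathrm{INR}}+C. \tag{10}
$$
*When $C=0$, the bound (9) holds with $\rho=0$.*

*Proof:* See Appendix C.

### B. Relation to the earlier bounds

The bounds (8) and (9) are the individual bounds in both Theorems 5 and 6 of [1]. The two sum-rate bounds of those theorems are stated next.

**Corollary 1.** *Let $(R_1,R_2)$ lie in the secrecy capacity region of the Gaussian Z-IC.*

*(i) ([1, Theorem 5]) If $\mathrm{INR}\le\mathrm{SNR}$, then*
$$
R_1+R_2\le\log(1+\mathrm{SNR})-0.5\log(1+\mathrm{INR})+C.
$$

*(ii) ([1, Theorem 6]) For every $\mathrm{INR}$, $R_1+R_2\le\max_{-1\le\rho\le1}F(\rho)+C$, where*
$$
F(\rho)\triangleq0.5\log\left(a_\rho-\frac{b_\rho^2}{1+\mathrm{SNR}}\right)+0.5\log\left(1+\mathrm{SNR}-\sigma_\rho\Sigma_\rho^{-1}\sigma_\rho^T\right),
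$$
$$
\sigma_\rho\triangleq\begin{bmatrix}\rho\,\mathrm{SNR}& b_\rho\end{bmatrix},\qquad
\Sigma_\rho\triangleq\begin{bmatrix}1+\mathrm{SNR}&\mathrm{SNR}+\rho\sqrt{\mathrm{SNR}\cdot\mathrm{INR}}\\ \mathrm{SNR}+\rho\sqrt{\mathrm{SNR}\cdot\mathrm{INR}}&a_\rho\end{bmatrix}.
$$
*In fact, the right side of (10) is at most $F(0)+C$, and is strictly smaller if $\mathrm{INR}>0$.*

*Proof:* See Appendix D.

*Remarks:*

- The condition in (i) is the weak/moderate interference restriction under which [1] asserts Theorem 5. It cannot be dropped. For $\mathrm{INR}>\mathrm{SNR}$ and $C=0$, the formula would exclude the achievable pair $(0.5\log(1+\mathrm{SNR}),0)$.
- For $\mathrm{INR}\ge\mathrm{SNR}$ and $C=0$, the same pair attains (10). The secure sum capacity in this case is therefore exactly $0.5\log(1+\mathrm{SNR})$.

## VI. Numerical Results and Discussion

Consider $P=100$, $h_d=1$, $h_c=1.5$ and $C=1$, which is the high interference example of [1]. The bound (10) is about $4.33$ bits per channel use. The bound of [1, Theorem 6] is about $4.80$ at $\rho=0$, before the maximization over $\rho$.

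It is noted in [1] that its Theorem 1 remains valid without the secrecy constraint, and its Theorem 4, due to [5], does not use that constraint. Both statements follow from Lemma 1 when the leakage $L$ is retained.

**Corollary 2.** *Without the secrecy constraint, achievable pairs in the deterministic model satisfy $R_1,R_2\le m$ and*
$$
R_1+R_2\le\max\{m,n\}+(m-n)^++C.
$$
*In the Gaussian model, they satisfy $R_1,R_2\le0.5\log(1+\mathrm{SNR})$ and*
$$
R_1+R_2\le0.5\log a_1+0.5\log\left(1+\frac{\mathrm{SNR}}{1+\mathrm{INR}}\right)+C.
$$

*Proof:* See Appendix E.

## VII. Conclusions

The outer bounds of [1] were derived from one lemma that serves both models. In every regime, the secure sum rate is at most the sum of three quantities: the rate of the cooperative link, the capacity of the direct link of user 1, and the wiretap rate of user 2 when transmitter 1 is silent. For the Gaussian model with a nonzero cross link, this is strictly tighter than the sum-rate bound of [1, Theorem 6].

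## Appendix

### A. Proof of Lemma 1

Since $W_1$ is independent of $U_2$, (4) gives
$$
NR_1\le H(W_1|U_2)\le I(W_1;\mathbf y_1|U_2)+o(N),
$$
which implies (5). Also by (4), $NR_2\le I(W_2;\mathbf y_1,\mathbf y_2)+o(N)$, which is (6).

The sum rate is bounded in three steps. First, by (4),
$$
NR_1\le I(U_1;\mathbf y_1)+o(N). \tag{11}
$$
Second, $W_2$ is a part of $U_2$ and $\mathbf s$ is a function of $(U_1,\mathbf y_1)$, so
$$
\begin{aligned}
NR_2\le H(W_2)&=L+I(U_1;W_2|\mathbf y_1)+H(W_2|U_1,\mathbf y_1)\\
&\le L+I(U_1;U_2|\mathbf y_1)+H(W_2|\mathbf s).
\end{aligned} \tag{12}
$$
Third, the two chain-rule expansions of $I(U_1;\mathbf y_1,U_2)$ give
$$
I(U_1;\mathbf y_1)+I(U_1;U_2|\mathbf y_1)=I(U_1;U_2)+I(U_1;\mathbf y_1|U_2). \tag{13}
$$
Adding (11) and (12), and using (13) and (3), yields (7). ∎

### B. Proof of Theorem 1

Given $U_2$, the output $\mathbf y_1$ is determined by the top $m$ levels of $\mathbf x_1$. Hence,
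$$
I(U_1;\mathbf y_1|U_2)\le Nm.
$$
The output $\mathbf y_2$ consists of the top $m$ levels of $\mathbf x_2$, and $\mathbf s$ consists of the top $n$ levels. Hence, by (4),
$$
H(W_2|\mathbf s)\le H(\mathbf y_2|\mathbf s)+H(W_2|\mathbf y_2)\le N(m-n)^++o(N). \tag{14}
$$
The top $(n-m)^+$ levels of $\mathbf x_2$ appear in $\mathbf y_1$ with no contribution from $\mathbf x_1$. Hence,
$$
I(W_2;\mathbf y_2|\mathbf y_1)\le H(\mathbf y_2|\mathbf y_1)\le N\big(m-(n-m)^+\big)^+=N\min\{m,(2m-n)^+\}.
$$
Substituting in Lemma 1 with $L=o(N)$ proves the theorem. ∎

### C. Proof of Theorem 2

One standard estimate is used throughout. Let $\mathbf y=\mathbf f+\mathbf z$, where $\mathbf z$ is a standard Gaussian vector in $\mathbb R^N$ independent of $(\mathbf f,A,B)$. Then, for any function $\phi$,
$$
I(A;\mathbf y|B)\le h\big(\mathbf y-\phi(B)\big)-h(\mathbf z)\le\frac N2\log\frac{E\|\mathbf y-\phi(B)\|^2}{N}. \tag{15}
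$$
The first step holds because $h(\mathbf y|B)\le h(\mathbf y-\phi(B))$ and $h(\mathbf y|A,B)\ge h(\mathbf y|A,B,\mathbf f)=h(\mathbf z)$. The second holds because the Gaussian distribution maximizes entropy for a given second moment.

*1) The term $I(U_1;\mathbf y_1|U_2)$.* Taking $\phi=h_c\mathbf x_2$ in (15) gives
$$
I(U_1;\mathbf y_1|U_2)\le\frac N2\log(1+\mathrm{SNR}). \tag{16}
$$
With (5), this proves (8).

*2) The term $I(W_2;\mathbf y_2|\mathbf y_1)$.* Let $\rho\triangleq E[\mathbf x_1^T\mathbf x_2]/(NP)$, which lies in $[-1,1]$ by the Cauchy–Schwarz inequality. For real $\lambda$,
$$
\mathbf y_2-\lambda\mathbf y_1=(h_d-\lambda h_c)\mathbf x_2-\lambda h_d\mathbf x_1+\mathbf z_2-\lambda\mathbf z_1.
$$
Expanding the square and using $E\|\mathbf x_i\|^2\le NP$ gives
$$
\frac1NE\|\mathbf y_2-\lambda\mathbf y_1\|^2\le1+\mathrm{SNR}-2\lambda b_\rho+\lambda^2a_\rho.
$$
Taking $\phi=\lambda\mathbf y_1$ with $\lambda=b_\rho/a_\rho$ in (15), and using (6), proves (9).

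If $C=0$, the inputs are independent by (3). Subtracting their means changes no information term and increases neither power, so one may take $\rho=0$.

*3) The term $H(W_2|\mathbf s)$.* Let
$$
k\triangleq\max\{h_d,h_c\},\qquad g\triangleq\sqrt{k^2-h_c^2},\qquad \mathbf t\triangleq g\mathbf x_2+\mathbf z_3,
$$
where $\mathbf z_3$ is a standard Gaussian vector independent of everything else. The vector $\mathbf t$ plays the part of the $(m-n)^+$ levels in (14).

The combination $(h_c\mathbf s+g\mathbf t)/k$ equals $k\mathbf x_2$ plus standard Gaussian noise independent of $U_2$. Scale it by $h_d/k\le1$ and add independent Gaussian noise of variance $1-h_d^2/k^2$. The result has the same joint distribution with $W_2$ as $\mathbf y_2$ has. By data processing and (4),
$$
H(W_2|\mathbf s,\mathbf t)\le H(W_2|\mathbf y_2)=o(N).
$$
For $\lambda=gh_cP/(1+\mathrm{INR})$,
$$
\frac1NE\|\mathbf t-\lambda\mathbf s\|^2\le(g-\lambda h_c)^2P+1+\lambda^2=1+\frac{g^2P}{1+\mathrm{INR}}=\frac{1+k^2P}{1+\mathrm{INR}}.
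$$
Since $k^2P=\max\{\mathrm{SNR},\mathrm{INR}\}$, taking $\phi=\lambda\mathbf s$ in (15) gives
$$
H(W_2|\mathbf s)=I(W_2;\mathbf t|\mathbf s)+o(N)\le\frac N2\log\frac{1+\max\{\mathrm{SNR},\mathrm{INR}\}}{1+\mathrm{INR}}+o(N). \tag{17}
$$
Substituting (16) and (17) in (7) proves (10). ∎

### D. Proof of Corollary 1

Part (i) is (10) with $\mathrm{INR}\le\mathrm{SNR}$.

For part (ii), the argument of the first logarithm in $F(0)$ is
$$
1+\mathrm{SNR}+\frac{\mathrm{INR}}{1+\mathrm{SNR}}\ge1+\mathrm{SNR},
$$
with strict inequality if $\mathrm{INR}>0$. Since $\det\Sigma_0=(1+\mathrm{SNR})(1+\mathrm{INR})+\mathrm{SNR}$, the argument of the second is
$$
1+\mathrm{SNR}-\frac{\mathrm{SNR}\cdot\mathrm{INR}\,(1+\mathrm{SNR})}{\det\Sigma_0}
\ge1+\mathrm{SNR}-\frac{\mathrm{SNR}\cdot\mathrm{INR}}{1+\mathrm{INR}}
=\frac{1+\mathrm{SNR}+\mathrm{INR}}{1+\mathrm{INR}}.
$$
Thus, each logarithm in $F(0)$ is at least the corresponding one in (10). ∎

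### E. Proof of Corollary 2

The bounds on $R_1$ and the estimates (14) and (17) did not use secrecy. The bounds on $R_2$ follow from $NR_2\le I(W_2;\mathbf y_2)+o(N)$, by counting levels or by (15) with constant $B$ and $\phi=0$.

In (7), $L\le I(U_2;\mathbf y_1)$, so
$$
I(U_1;\mathbf y_1|U_2)+L\le I(U_1,U_2;\mathbf y_1).
$$
The right side is at most $Nq$ in the deterministic model. In the Gaussian model, it is at most $\frac N2\log a_1$ by (15), because $E\|\mathbf y_1\|^2\le Na_1$. The sum-rate bounds now follow from (14) and (17), using $\max\{\mathrm{SNR},\mathrm{INR}\}\le\mathrm{SNR}+\mathrm{INR}$. ∎
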